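# Central Limit Theorems for Raw Stress Multidimensional Scaling, and Their Failure at Point Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raw stress minimization is the least squares form of multidimensional scaling. On the evidence of a simulation with three point masses, Li, Tang, Charon and Priebe conjectured that it obeys a central limit theorem like the one they proved for classical scaling. We show that, under noise of constant variance, the embedded points are asymptotically Gaussian given their true positions if and only if the distribution of those positions has no atoms. Without atoms, the embedding attains the oracle Cramér–Rao bound for Gaussian noise, and it remains asymptotically unbiased under heteroscedastic noise. At an atom, the errors form a ground state of a mean-field spin glass. Every limit law then has the tail exponent of a particular Gaussian but a strictly smaller second moment, so the conjecture fails in the example that suggested it. We also prove that an atom always produces nearly optimal embeddings whose difference is of the same order as their statistical error. The results hold in every dimension and at every noise level.

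## 1 Background and Overview

Multidimensional scaling (MDS) turns a table of dissimilarities into a configuration of points, which is then clustered, classified or tested as though it had been observed directly. To justify such inference, one needs the distribution of the embedded points around the true ones. Li, Tang, Charon and Priebe (2020) found this distribution for the spectral method known as classical MDS (CMDS). Given its true position, each of the $n$ embedded points is asymptotically Gaussian at scale $n^{-1/2}$.

Much applied work instead minimizes the raw stress of Kruskal (1964). Li et al. close their paper with a simulation of this method on three point masses. The embedded classes look like Gaussian clouds, and the authors conjecture a central limit theorem for raw stress. They also observe that CMDS can be asymptotically biased when the noise variance depends on the distance.

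This paper settles the conjecture, in the conditional form displayed in their figures. The answer depends on whether true positions can coincide.

If two true positions differ, their distance is differentiable, and the noise on that pair acts as a linear force on the two points. These forces add up to a Gaussian error. If two true positions coincide, the fitted distance is the norm of the difference of the two errors, and it cannot be linearized. An atom creates order $n^2$ such pairs. They contribute at leading order however small the noise is, and they couple the errors as in a spin glass.

### 1.1 Review of Raw Stress Multidimensional Scaling

Write $|\cdot|$ for the Euclidean norm. Given a symmetric $n\times n$ matrix $\Delta$, the raw stress of $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is
$$S(X)=\sum_{i<j}\bigl(\Delta_{ij}-|x_i-x_j|\bigr)^2 .$$
In the models below, the stress of the true configuration exceeds the minimum by an amount of order $n$. We call a random sequence $\hat X_n$ a *raw stress embedding* if
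$$S(\hat X_n)\le \min S+o_P(n).$$
This includes every choice of global minimizers. We assume that the choice does not depend on how the objects are labelled, which can always be arranged by relabelling them at random.

## 2 Noise Model and Embedding

Let $Z_1,\dots,Z_n$ be i.i.d. from a distribution $F$ on $\mathbb R^d$, with $d\ge1$ fixed and known. We assume only that $\mathbb E|Z_1|^4<\infty$ and that $\Xi=\operatorname{Cov}(Z_1)$ is nonsingular. Put $D_{ij}=|Z_i-Z_j|$. We observe $\Delta=D+E$, where, conditionally on $Z=(Z_1,\dots,Z_n)$:

1. $E$ is symmetric with zero diagonal, and its entries above the diagonal are independent with mean zero.
2. The law of $E_{ij}$ is a fixed symmetric function of $(Z_i,Z_j)$.
3. The sub-Gaussian norms of the entries are bounded by a constant.

### 2.1 Model 1: Common variance

Here $\operatorname{Var}(E_{ij}\mid Z)=\sigma^2>0$. This is the additive model in which the conjecture was made. As in Li et al., entries of $\Delta$ may be negative.

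### 2.2 Model 2: Heteroscedastic noise

Here $\operatorname{Var}(E_{ij}\mid Z)=\sigma^2(Z_i,Z_j)$ is arbitrary, so Model 1 is a special case.

In both models we center $\hat X_n$ and align it with the centered true positions by the orthogonal Procrustes matrix $W_n$. The scaled errors are
$$\hat u_i=\sqrt n\,\bigl[(\hat X_nW_n)_i-(Z_i-\bar Z)\bigr].$$

### 2.3 Related Works

The closest work is Li et al. (2020). Vishwanath and Arias-Castro (2025a, 2025b) strengthened it with minimax rates, a Gumbel limit for the largest error, and uniform confidence sets. Those results all concern CMDS; see Zeng et al. (2026) for a survey. For random dot product graphs, Xie and Xu (2019) showed that a likelihood-based estimator can improve on the limiting covariance of a spectral one.

For stress-type criteria, Ramsay (1977) developed likelihood inference for a fixed set of objects. Trosset and Priebe (2024) proved consistency of raw stress embeddings as $n$ grows. Arias-Castro and Vishwanath (2023) derived deterministic perturbation bounds for the squared stress from lateration, and Lemma A.1 below uses the same idea. Local minima of the stress are well documented (Groenen and Heiser, 1996), and Gim and Lee (2026) study the resulting variation between runs numerically. None of these works gives a limit distribution for a raw stress embedding of one growing matrix.

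Our analysis of atoms borrows several ideas from spin glass theory:

- interpolation between systems (Guerra and Toninelli, 2002; Guerra, 2003);
- fixing the empirical distribution of the spins (Panchenko, 2018);
- Lindeberg replacement of the disorder (Chatterjee, 2005; Carmona and Hu, 2006);
- the cavity method (Mézard, Parisi and Virasoro, 1987).

The convexity needed for interpolation comes from the inequality behind distance covariance (Székely, Rizzo and Bakirov, 2007; Lyons, 2013). Theorem 3.3 is a multiple valleys statement in the spirit of Chatterjee (2009). Its mechanism, that sites with two competing wells destabilize an isolated ground state, is known in the physics of soft spin glasses; see Urbani (2022) and its references.

## 3 Main Results

Let $\theta(z,z')=(z-z')/|z-z'|$, with $\theta(z,z)=0$, and let $p(z)=F(\{z\})$. Writing $\theta=\theta(z,Z_1)$, define
$$A(z)=\mathbb E[\theta\theta^\top],\qquad J(z)=A(z)+p(z)I,\qquad V(z)=\mathbb E[\sigma^2(z,Z_1)\,\theta\theta^\top].$$
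The matrix $A(z)$ is positive definite because $F$ is not supported on a hyperplane. Call $z$ *regular* if $p(z)\sigma^2(z,z)=0$. In Model 1 the regular points are exactly the non-atoms.

We write $|x|_J^2=x^\top Jx$, and $\Phi(\cdot,\Sigma)$ for the distribution function of $\mathcal N(0,\Sigma)$. The distance $d_{BL}(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz functions with $|\varphi|\le1$.

### 3.1 Main Theorems

**Theorem 3.1 (Central limit theorem at regular points).** *In Model 2, let $\hat X_n$ be any raw stress embedding, and put*
$$h_i=n^{-1/2}\sum_jE_{ij}\,\theta(Z_i,Z_j).$$
*For each fixed $i$, we have $\hat u_i-J(Z_i)^{-1}h_i\to0$ in probability on the event that $Z_i$ is regular. For every Borel set $B$ of regular points and every $\alpha\in\mathbb R^d$ with nonzero coordinates,*
$$\lim_{n\to\infty}\mathbb P\{Z_i\in B,\ \hat u_i\le\alpha\}=\int_B\Phi(\alpha,\Sigma(z))\,dF(z),\tag{1}$$
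*where $\Sigma(z)=J(z)^{-1}V(z)J(z)^{-1}$.*

In Model 1 this covariance is $\sigma^2A(z)^{-1}$. For Gaussian noise, it is the Cramér–Rao bound for locating one point when all the others are known.

**Theorem 3.2 (Non-Gaussian fluctuations at atoms).** *In Model 1, let $z$ be an atom of $F$, and write $A,J,p$ for $A(z),J(z),p(z)$. There are a number $\kappa$ with*
$$\operatorname{tr}(J^{-1}A)\le\kappa<d$$
*and a nonempty weakly compact set $\mathcal O$ of laws on $\mathbb R^d$, both depending only on $(A,p)$, for which the following holds. Let $\hat X_n$ be any raw stress embedding, and let $\mu_n$ be the empirical law of $(\hat u_i/\sigma:Z_i=z)$.*

*(a) In probability, $\int|x|_J^2\,d\mu_n\to\kappa$ and $d_{BL}(\mu_n,\mathcal O)\to0$.*

*(b) The conditional laws of $\hat u_i/\sigma$ given $Z_i=z$ are tight. If $\nu$ is one of their subsequential limits, or if $\nu\in\mathcal O$, then*
$$\int|x|_J^2\,d\nu\le\kappa,\qquad \lim_{t\to\infty}\frac{\log\nu\{x:e\cdot x>t\}}{t^2}=-\frac1{2\,e^\top J^{-1}e}\quad\text{for all }e\ne0.\tag{2}$$

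*(c) No such $\nu$ is Gaussian. Moreover, there is $c>0$ such that, with probability tending to one, $\mu_n$ is at $d_{BL}$-distance at least $c$ from every Gaussian law.*

The two parts of (2) explain (c). A Gaussian with these tails must have covariance $J^{-1}$, and so must have $\int|x|_J^2\,d\nu\ge d$. The last assertion in (c) is invariant under rigid motions, so no other alignment makes the cloud Gaussian.

For the next result, compare two configurations through their fitted distances:
$$\operatorname{dist}(X,X')^2=\frac1n\sum_{i<j}\bigl(|x_i-x_j|-|x'_i-x'_j|\bigr)^2 .$$

**Theorem 3.3 (Uniqueness and multiple valleys).** *In Model 2, every raw stress embedding satisfies $\operatorname{dist}(\hat X_n,Z)=O_P(1)$.*

*(a) If every point is regular, any two raw stress embeddings satisfy $\operatorname{dist}(\hat X_n,\hat X_n')\to0$ in probability.*

*(b) In Model 1, if $F$ has an atom, there are $c>0$ and two raw stress embeddings of the same data with $\mathbb P\{\operatorname{dist}(\hat X_n,\hat X'_n)\ge c\}\to1$.*

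Together these theorems give a dichotomy.

**Corollary 3.4.** *In Model 1 the following are equivalent.*

1. *$F$ has no atoms.*
2. *For some covariance function $\Sigma(\cdot)$, the global minimizers satisfy (1) for all Borel sets $B$.*
3. *Any two raw stress embeddings satisfy $\operatorname{dist}(\hat X_n,\hat X_n')\to0$ in probability.*

**Remark 1.** Exact ties are not essential. Perturbing $\Delta$ by a matrix of squared Frobenius norm $o_P(n)$ changes $S(X)-S(Z)$ by $o_P(n)\operatorname{dist}(X,Z)$. By Step 1 in the proof of Proposition A.2, a minimizer for the perturbed data is a raw stress embedding for the original data. Clusters of diameter $o(n^{-1/2})$ therefore behave as atoms.

### 3.2 Comparison with Classical Scaling

Suppose that $F$ is sub-Gaussian and that the noise in Model 1 has constant third and fourth moments $\gamma_3,\gamma_4$. With $\tilde Z=Z_1-\mathbb EZ_1$, the CMDS covariance found by Li et al. is
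$$\Sigma_C(z)=\Xi^{-1}\,\mathbb E\Bigl[\Bigl(\sigma^2|z-Z_1|^2+\gamma_3|z-Z_1|+\tfrac{\gamma_4-\sigma^4}4\Bigr)\tilde Z\tilde Z^\top\Bigr]\Xi^{-1}.$$

**Proposition 3.5.** *If $\gamma_3\ge0$, then for every $z$,*
$$\Sigma_C(z)\succeq\sigma^2A(z)^{-1}+\tfrac14(\gamma_4-\sigma^4)\,\Xi^{-1}.$$

For such noise, raw stress is at least as accurate as CMDS in every direction at a non-atom. At an atom it has strictly smaller error in the norm $|\cdot|_J$, since $\kappa\sigma^2<d\sigma^2\le\operatorname{tr}(J\Sigma_C)$.

## 4 Examples

### 4.1 Three Point Masses

Take $x_1=(0,0)$, $x_2=(3,0)$ and $x_3=(0,4)$ with masses $0.2$, $0.3$ and $0.5$, and let the noise be uniform on $(-4,4)$. This is the setting of the simulation behind the conjecture. Here
$$\sigma^2=16/3,\qquad A(x_1)=\operatorname{diag}(0.3,0.5),\qquad J(x_1)=\operatorname{diag}(0.5,0.7).$$
By Theorem 3.2, none of the three embedded classes is asymptotically Gaussian. The average of $|\hat u_i|^2$ over the first class is nevertheless asymptotically below $2\sigma^2/0.5\approx21.3$, whereas $\operatorname{tr}\Sigma_C(x_1)\approx36.2$.

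Now let $E_{ij}$ be uniform on $[-D_{ij},D_{ij}]$, the noise for which Li et al. found CMDS to be biased. All three atoms are then regular. By Theorem 3.1 the raw stress errors are asymptotically centered Gaussians, with $\Sigma(x_1)=\operatorname{diag}(18/5,\,800/147)$.

### 4.2 Points on a Circle

Let $F$ be uniform on the unit circle and let the noise be $\mathcal N(0,\sigma^2)$. Then $A(z)=\Xi=I/2$ on the circle. The limiting covariance is $2\sigma^2I$ for raw stress and $(4\sigma^2+\sigma^4)I$ for CMDS.

## 5 Discussion

For atomless populations, raw stress supports the same Gaussian inference as CMDS and needs no assumption of common variance. For point masses observed with noise, a Gaussian mixture remains a misspecified model for the embedding as $n\to\infty$. In that case even a stress within $o(n)$ of the minimum does not determine the embedding to the accuracy of its standard error.

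Several questions remain open. We have not shown that $\mathcal O$ is a single law, which is why Theorem 3.2(b) is stated for all subsequential limits. The proofs give no useful numerical value for $d-\kappa$ or for the distance from normality, and these may be small. We also do not treat clusters of diameter comparable to $n^{-1/2}$, or ask whether a polynomial-time algorithm can reach the minimum stress within $o(n)$ when atoms are present.

## Appendix: Proofs of stated results

The letters $c,C$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. Statements about $Z$ alone hold almost surely for large $n$.

Besides Gaussian concentration and Dudley's inequality (Vershynin, 2018, Theorems 5.2.2 and 8.1.3), we use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3):

**(SF)** If two separable Gaussian processes have the same mean function and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

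Section A.1 splits the stress into one term for each regular point and one block for each remaining atom. Sections A.3–A.5 study a Gaussian version of a block, and Section A.6 transfers the conclusions.

### A.1 Decoupling the stress

For $u\in(\mathbb R^d)^n$, let $\bar u$ be its mean row and put $\|u\|^2=n^{-1}\sum|u_i|^2$. Let $\mathcal B_L=\{u:\max_i|u_i|\le L\}$. For an array $a=(a_{ij})_{i<j}$, put
$$\|a\|^2=n^{-2}\sum_{i<j}a_{ij}^2,\qquad N(a)=n^{-3/2}\sum_{i<j}E_{ij}a_{ij}.$$
Suppose a set $\mathcal A$ of arrays depends only on $Z$, lies in the ball of radius $\rho$, and has covering numbers $\mathsf N(\delta)$. Dudley's inequality gives
$$\mathbb E\Bigl[\sup_{\mathcal A}|N(a)|\Bigm|Z\Bigr]\le Cn^{-1/2}\int_0^\rho\sqrt{\log 2\mathsf N(\delta)}\,d\delta.\tag{3}$$
If $\log\mathsf N(\delta)\le Cn\log(2+1/\delta)$, this bound tends to zero with $\rho$, uniformly in $n$.

Define
$$f_{ij}(u)=\sqrt n\,\bigl(|Z_i-Z_j+(u_i-u_j)/\sqrt n|-D_{ij}\bigr),\qquad \ell_{ij}(u)=\lim_{t\downarrow0}f_{ij}(tu)/t.$$
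Thus $\ell_{ij}(u)=\theta(Z_i,Z_j)\cdot(u_i-u_j)$ if $Z_i\ne Z_j$, and $\ell_{ij}(u)=|u_i-u_j|$ otherwise. Both $f$ and $\ell$ are 1-Lipschitz. The normalized stress is
$$\mathcal S(u):=\frac{S(Z+u/\sqrt n)-S(Z)}n=\|f(u)\|^2-2N(f(u)).$$

Put $\omega_i=1+|Z_i|$ and $\|u\|_*=\|(u_i/\omega_i)_i\|$. Let $\Pi(u)$ consist of $\bar u$ and the antisymmetric part of $n^{-1}\sum u_i(Z_i-\bar Z)^\top$. The fourth moment assumption gives $n^{-1}\sum\omega_i|u_i|\le C\|u\|_*$, and hence $|\Pi(u)|\le C\|u\|_*$.

Call $u$ *aligned* if no rigid motion brings $Z+u/\sqrt n$ closer to $Z$ in $\|\cdot\|$. The error $\hat u$ is aligned. If $u$ is aligned then $\Pi(u)=0$. Conversely, if $\Pi(u)=0$ then $tu$ is aligned for small $t$, since the cross-covariance is then symmetric positive definite.

**Lemma A.1.** *We have $\|u\|_*\le C\|f(u)\|$ whenever $u$ is aligned or has at most $cn$ nonzero rows. For every $w$,*
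$$\|w\|_*\le C\bigl(\|\ell(w)\|+|\Pi(w)|\bigr).\tag{4}$$

*Proof.* Choose balls $U_0,\dots,U_d$ of positive $F$-mass such that all choices $a_k\in U_k$ are uniformly affinely independent. For all $y,z\in\mathbb R^d$,
$$|y-z|\le C(1+|z|)\,\varepsilon,\qquad\text{where }\varepsilon=\sum_k\bigl||y-a_k|-|z-a_k|\bigr|.\tag{5}$$
For $\varepsilon\ge1$ this follows from the triangle inequality. For $\varepsilon<1$, the squared distances to each $a_k$ differ by at most $C(1+|z|)\varepsilon$. Subtracting the relation for $k=0$ bounds every $(y-z)\cdot(a_k-a_0)$, which proves (5).

Each $U_k$ contains a fixed positive fraction of the sample. If $u$ has at most $cn$ nonzero rows, apply (5) with anchors $a_k=Z_{j_k}\in U_k$ for which $u_{j_k}=0$. This gives $|u_i|/\omega_i\le C\sum_k|f_{ij_k}(u)|$. Squaring and averaging over $i$ and the anchors proves the claim in this case.

Now let $u$ be aligned. Put $x=Z+u/\sqrt n$ and $\eta=\|f(u)\|/\sqrt n$. By averaging, some choice of anchors satisfies
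$$\sum_{k,l}f_{j_kj_l}(u)^2+n^{-1}\sum_{i,k}f_{ij_k}(u)^2\le C\|f(u)\|^2 .$$
There is a rigid motion $g$ with $|gx_{j_k}-Z_{j_k}|\le C\eta$ for all $k$. If $\eta\ge1$, a translation suffices. If $\eta<1$, the Gram matrices of the two simplices differ by $O(\eta)$, so their square roots do too, and the polar decomposition supplies $g$. Then (5) gives $\|gx-Z\|_*\le C\eta$.

The mean of $gx$ and its cross-covariance with $Z$ are therefore within $C\eta$ of those of $Z$. The Procrustes rotation of $gx$ is a polar factor of this cross-covariance, so it is within $C\eta$ of $I$. Since $x$ is a Procrustes alignment of $gx$, we obtain $\|x-Z\|_*\le C\eta$.

For (4), choose $r_i=\bar w+\Omega(Z_i-\bar Z)$ with $\Omega$ antisymmetric and $\Pi(r)=\Pi(w)$. This is possible with $\|r\|_*\le C|\Pi(w)|$, because the sample covariance converges to $\Xi\succ0$. We have $\ell(w-r)=\ell(w)$. Apply the aligned case to $t(w-r)$ and let $t\downarrow0$. ∎

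The decoupled energy is
$$\mathcal H(u)=\frac1n\sum_i\bigl(|u_i|^2_{J(Z_i)}-2h_i\cdot u_i\bigr)-\frac2{n^{3/2}}\sum_{i<j:\,Z_i=Z_j}E_{ij}|u_i-u_j| .$$
Write $r_{n,L}=o_*(1)$ if $\lim_{L\to\infty}\limsup_n\mathbb P\{|r_{n,L}|>\varepsilon\}=0$ for every $\varepsilon>0$. Given a finite partition of $\mathbb R^d$, let $Pu$ replace each $u_i$ by the average of the rows whose true positions lie in the same cell as $Z_i$.

**Proposition A.2.** *We have $\|f(\hat u)\|=O_P(1)$. Let $\tilde u$ be $\hat u$ with all rows longer than $L$ set to zero.*

*(a) Both $\|\hat u-\tilde u\|_*$ and $\|f(\hat u)-f(\tilde u)\|$ are $o_*(1)$.*

*(b) For fixed $L$ and $\eta>0$ there is a finite partition such that, w.h.p., $\mathcal S(u-Pu)\le\mathcal H(u)+\eta$ for all $u\in\mathcal B_L$. Any prescribed atom may be taken as a cell.*

*(c) $\mathcal H(\tilde u)\le\min\mathcal S+o_*(1)\le\min_{\mathcal B_L}\mathcal H+o_*(1)$.*

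*Proof. Step 1: the rate.* By comparing volumes, $\{\|u\|_*\le R\}$ has covering numbers at most $(1+2R/\delta)^{dn}\prod_i\omega_i^d$ in the norm $\|\cdot\|$. By Lemma A.1 and (3), the supremum of $|N(f(u))|$ over aligned $u$ with $\|f(u)\|\le2R$ has conditional mean at most $CR$.

For large $R$, the probability that some aligned $u$ has $R\le\|f(u)\|\le2R$ and $\mathcal S(u)\le1+\|f(u)\|$ is therefore at most $C/R$. Sum over dyadic $R$. Since $\mathcal S(\hat u)\le o_P(1)$, both $\|f(\hat u)\|$ and $\|\hat u\|_*$ are $O_P(1)$.

*Step 2: truncation.* Fix $R$, on which constants may now depend, and consider all $u$ with $\|u\|_*\le R$ and $\|f(u)\|\le R$. Let $\mathcal T=\{i:|u_i|>L\}$. Write $u=u^0+u^1$, where $u^1$ keeps the rows in $\mathcal T$. Put $K=L^{1/3}$. At most $CK^{-4}n$ indices have $\omega_i>K$, so
$$|\mathcal T|/n\le CK^{-4}+K^2R^2/L^2\le CK^{-4},\qquad \|u^0\|^2\le K^2R^2+CL^2K^{-4}\le CK^2 .$$

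On pairs outside $\mathcal T$ we have $f(u)=f(u^0)$ and $f(u^1)=0$. On pairs inside $\mathcal T$ the roles are reversed. For $i\in\mathcal T$ and $j\notin\mathcal T$, both $|f_{ij}(u)-f_{ij}(u^1)|$ and $|f_{ij}(u^0)|$ are at most $|u_j|$. Hence $a=f(u)-f(u^0)-f(u^1)$ has $\|a\|\le C/K$, and
$$\|f(u)\|^2\ge\|f(u^0)\|^2+\tfrac12\|f(u^1)\|^2-C/K^2 .$$

For each of the at most $2^n$ sets $\mathcal T$, the array $a$ is a 3-Lipschitz function of $u$. Thus $\sup|N(a)|=o_*(1)$ by (3).

The arrays $f(u^1)$ have bounded norm and covering numbers at most $e^{\varepsilon_Ln}(1+2R/\delta)^{\varepsilon_Ln}$, where $\varepsilon_L\to0$. To see this, count the sets $\mathcal T$ of the allowed size and use $\sum_{\mathcal T}\log\omega_i\le C\sqrt{n|\mathcal T|}$. So $\sup|N(f(u^1))|=o_*(1)$ as well.

Since $R$ was arbitrary,
$$\mathcal S(\hat u)\ge\mathcal S(\tilde u)+\tfrac12\|f(\hat u-\tilde u)\|^2-o_*(1).$$
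Near-minimality of $\hat u$ gives $\mathcal S(\tilde u)\le\min\mathcal S+o_*(1)$ and $\|f(\hat u-\tilde u)\|=o_*(1)$. Part (a) follows from Lemma A.1 and the bound on $\|a\|$.

*Step 3: expansion.* Fix $L$. On $\mathcal B_{2L}$ we have $f_{ij}=\ell_{ij}$ if $D_{ij}=0$, and otherwise
$$|f_{ij}-\ell_{ij}|\le\min\{8L,\ 8L^2/(\sqrt nD_{ij})\}.$$
Dominated convergence gives
$$\sup_{\mathcal B_{2L}}\|f(u)-\ell(u)\|=o_P(1).\tag{6}$$
Let $M(z,z')=\theta(z,z')\theta(z,z')^\top$ for $z\ne z'$, let $M(z,z)=I$, and put $M_{ij}=M(Z_i,Z_j)$. Then $\ell_{ij}(u)^2=|u_i-u_j|^2_{M_{ij}}$, and $n^{-1}\sum_jM_{ij}-J(Z_i)\to0$ in mean. By (3) and (6), uniformly on $\mathcal B_{2L}$,
$$\mathcal S(u)=\mathcal H(u)-\mathcal K(u)+o_P(1),\qquad \mathcal K(u)=n^{-2}\sum_{i,j}u_i^\top M_{ij}u_j.\tag{7}$$

*Step 4: removing $\mathcal K$.* By martingale convergence, we can choose a finite partition on which $M$, $J$ and the identity map are as close as we like in $L^1$ to step functions. For $u\in\mathcal B_L$, put $w=Pu$ and $v=u-w$. Write $\approx$ for equality up to an error that is, w.h.p. and uniformly in $u$, below any prescribed tolerance once the partition is fine enough.

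The rows of $v$ sum to zero on each cell. Hence
$$\mathcal K(v)\approx0,\qquad \mathcal K(u)\approx\mathcal K(w),\qquad n^{-1}\sum v_i^\top J(Z_i)w_i\approx0,\qquad \Pi(v)\approx0 .$$
Also $n^{-1}\sum h_i\cdot w_i=N(\ell(w))=o_P(1)$ uniformly, by (3), because $w$ ranges over a bounded set of fixed dimension. Finally, $w_i=w_j$ whenever $Z_i=Z_j$. With (7), these facts give
$$\mathcal H(u)\approx\mathcal S(v)+n^{-1}\sum|w_i|^2_{J(Z_i)},\qquad \mathcal S(u)\approx\mathcal S(v)+\|\ell(w)\|^2 .$$
The first relation proves (b), and with it the second inequality in (c).

Apply the second relation to $u=\tilde u$, with tolerance $1/L$. It gives $\|\ell(w)\|=o_*(1)$. Moreover $\Pi(w)\approx\Pi(\tilde u-\hat u)=o_*(1)$. By (4), $\|w\|_*=o_*(1)$. Since $|\mathcal K(w)|\le(n^{-1}\sum|w_i|)^2\le C\|w\|_*^2$, we get $\mathcal K(\tilde u)=o_*(1)$. Now (7) proves the first inequality in (c). ∎

### A.2 Regular points

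*Proof of Theorem 3.1.* Almost surely, a regular row enters $\mathcal H$ only through $n^{-1}|u_i-u_i^*|^2_{J(Z_i)}$, where $u_i^*=J(Z_i)^{-1}h_i$. Replace the regular rows of $\tilde u$ by $u_i^*1\{|u_i^*|\le L\}$ and use Proposition A.2(c):
$$\frac1n\sum_{i\text{ regular}}|\tilde u_i-u_i^*|^2_{J(Z_i)}\le\frac1n\sum_i|u_i^*|^2_{J(Z_i)}1\{|u_i^*|>L\}+o_*(1).\tag{8}$$

Given $Z_i=z$, the vector $\sqrt n\,h_i$ is a sum of $n-1$ i.i.d. centered vectors with covariance $V(z)\preceq CJ(z)$ and bounded fourth moment. The conditional mean of a summand on the right of (8) is therefore at most $Cd$. For each $z$, it tends to zero as $L\to\infty$, uniformly in $n$. By dominated convergence, (8) is $o_*(1)$.

Proposition A.2(a) and exchangeability now give the linear representation. The ordinary central limit theorem for $h_i$ given $Z_i$ yields (1). ∎

*Proof of Theorem 3.3, except (b).* We have $\operatorname{dist}(\hat X_n,Z)=\|f(\hat u)\|=O_P(1)$. For two embeddings, Proposition A.2(a) and (6) give $\operatorname{dist}(\hat X_n,\hat X_n')=\|\ell(\tilde u)-\ell(\tilde u')\|+o_*(1)$. The square of this norm is at most
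$$2n^{-1}\sum_i|\tilde u_i-\tilde u_i'|^2_{J(Z_i)}+o_P(1).$$
If every point is regular, this is $o_*(1)$ by (8). ∎

*Proof of Proposition 3.5.* Let $Y=|z-Z_1|\,\Xi^{-1}\tilde Z$ and $\theta=\theta(z,Z_1)$. Then $\mathbb E[Y\theta^\top]=-I$, so
$$0\preceq\mathbb E\bigl[(Y+A^{-1}\theta)(Y+A^{-1}\theta)^\top\bigr]=\mathbb E[YY^\top]-A^{-1}.$$
Substitute this in the formula for $\Sigma_C$. ∎

### A.3 The ground state energy of an atom

Fix an atom. Put $s=\sqrt p$, and let $\lambda>0$ be the smallest eigenvalue of $A$. Then $J=A+s^2I$ and $\lambda I\preceq J\preceq I$.

In Sections A.3–A.5, configurations have $m$ rows, norms are normalized by $m$, and $\|u\|_J^2=m^{-1}\sum|u_i|_J^2$. The variables $h_i\sim\mathcal N(0,A)$ and $g_{ij}\sim\mathcal N(0,1)$ are all independent. We study the maximizers of
$$G(u)=\frac1m\Bigl[2\sum_ih_i\cdot u_i+\frac{2s}{\sqrt m}\sum_{i<j}g_{ij}|u_i-u_j|-\sum_i|u_i|_J^2\Bigr]=:2X(u)-\|u\|_J^2 .$$
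A *near-maximizer* is a random $u$ with $G(u)\ge\max G-o_P(1)$.

We have $\operatorname{Var}(X(u)-X(v))\le\|u-v\|_J^2/m$. By (SF), the maximum of $X$ on $\{\|u\|_J\le1\}$ has mean at most $\sqrt d$. It also has Gaussian concentration at scale $m^{-1/2}$. By homogeneity, its square is $\max G$. Scaling and translating $u$ give
$$\max G-G(u)\ge\bigl(\|u\|_J-\sqrt{\max G}\bigr)^2,\qquad \max G-G(u)\ge|\bar u|_J^2-2\bar h\cdot\bar u.\tag{9}$$
Fix $R=1+(\sqrt d+3)/\sqrt\lambda$. Outside an event of exponentially small probability, every $u$ with $G(u)\ge\max G-2$ has $\|u\|\le R-1$.

For a deterministic configuration $a$ of any length, let $\mathcal E(a)$ be the expected maximum of $G$ over all rearrangements of the rows of $a$. Define
$$\kappa=\sup\{\mathcal E(a):\|a\|\le R\}.$$

**Lemma A.3.**

*(a) Let $a$ have length $m_0$, and let $a^{(m)}$ consist of $\lfloor m/m_0\rfloor$ copies of $a$, padded with zeros to length $m$. Then $\liminf_m\mathcal E(a^{(m)})\ge\mathcal E(a)$.*

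*(b) $\max G\to\kappa$ in mean and in probability.*

*(c) For $a$ of length $m$, let $W(x)=m^{-1/2}\sum_jg_j|x-a_j|$, where the $g_j$ are independent standard normals, independent of $h\sim\mathcal N(0,A)$. Then*
$$\mathcal E(a)\le\psi(a):=\mathbb E\max_{x\in\mathbb R^d}\bigl[2h\cdot x+2sW(x)-|x|_J^2\bigr].$$

*Proof.* For a finitely supported signed measure $\rho$ on $\mathbb R^d\times\mathbb R^d$, put
$$\mathcal Q(\rho)=\iint|x-x'|\,|y-y'|\,\rho(dx,dy)\,\rho(dx',dy').$$
If both marginals of $\rho$ vanish, then $\mathcal Q(\rho)\ge0$. Indeed, each distance kernel may then be replaced by its double centering. The latter is negative semidefinite because Euclidean distance is of negative type, and the tensor product of two negative semidefinite kernels is positive semidefinite.

Hence $\mathcal Q$ is convex on the couplings of the empirical law $\mu$ of $a$ with itself. Let $\rho_0$ be the diagonal coupling. If two rearrangements $u,v$ have joint empirical law $\rho$, then
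$$\frac1m\sum_{i<j}\bigl(|u_i-u_j|-|v_i-v_j|\bigr)^2=m\,[\mathcal Q(\rho_0)-\mathcal Q(\rho)].\tag{10}$$

(a) First let $m=km_0$, and allow only rearrangements within the $k$ blocks. Then $\rho$ is the average of the block couplings $\rho_l$. By convexity, (10) is at least $\sum_lm_0[\mathcal Q(\rho_0)-\mathcal Q(\rho_l)]$, which is the corresponding variance for $k$ independent systems. Thus (SF) gives $\mathcal E(a^{(m)})\ge\mathcal E(a)$.

For general $m$, keep the padding in place. By Jensen's inequality, deleting its couplings cannot raise the expected maximum. The remaining change of normalization costs $o(1)$.

(b) Part (a) gives $\liminf\mathbb E\max G\ge\kappa$. For the upper bound, restrict to $\|u\|\le R-1$ and round each row to $\delta\mathbb Z^d$. By Dudley's inequality, the expected cost of rounding tends to zero with $\delta$, uniformly in $m$.

A rearrangement class of rounded configurations is specified by multiplicities $(n_k)_{k\in\mathbb Z^d\setminus0}$ with $\sum n_k|k|^2\le R^2m/\delta^2$. For every $t>0$, the number of classes is at most
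$$e^{tR^2m/\delta^2}\prod_{k\ne0}\bigl(1-e^{-t|k|^2}\bigr)^{-1}.$$
It is therefore $e^{o(m)}$. The maximum over each class has mean at most $\kappa$ and Gaussian concentration at scale $m^{-1/2}$. So the maximum over all classes has mean at most $\kappa+o(1)$. Let $\delta\to0$ and use the concentration of $\max G$.

(c) The convex function $\mathcal Q$ lies above its tangent at $\rho_0$. This bounds (10) by
$$\sum_i\int\bigl(|u_i-x|-|v_i-x|\bigr)^2\mu(dx).$$
The last expression is the increment variance of $\sum_iW_i(u_i)$ for independent copies $W_i$ of $W$. Apply (SF), and then maximize over each $u_i$ freely. ∎

For a pair of configurations, let $\mathcal E(a,a')$ be the expected maximum of $G(u)+G(u')$ over simultaneous rearrangements. Part (a) and the rounding argument in (b) apply to pairs as well. The rows are then points of $\mathbb R^{2d}$, and the kernel $|x-y|+|x'-y'|$ is again of negative type.

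**Lemma A.4.** $\operatorname{tr}(J^{-1}A)\le\kappa<d$.

*Proof.* The choice $u_i=J^{-1}h_i$ gives the lower bound. For the upper bound, we show that $\psi(a)\le d-c$ uniformly over $\|a\|\le R$.

Let $g_0\sim\mathcal N(0,I)$ be independent of $(h,W)$. For $t\in[0,1]$, put
$$k=h+s\sqrt{1-t}\,g_0,\qquad H_t(x)=2k\cdot x+2s\sqrt t\,W(x)-|x|_J^2,\qquad \varphi_\beta(t)=\beta^{-1}\mathbb E\log\int e^{\beta H_t(x)}dx .$$
As $\beta\to\infty$, we have $\varphi_\beta(0)\to d$ and $\varphi_\beta(1)\to\psi(a)$. Let $\langle\cdot\rangle$ average over independent $x,x'$ with density proportional to $e^{\beta H_t}$. Gaussian integration by parts gives
$$-\varphi_\beta'(t)=\frac{s^2}m\sum_j\beta\,\mathbb E\langle\delta_j\rangle,\qquad \delta_j=|x-x'|^2-(r-r')^2\ge0,\tag{11}$$
where $r=|x-a_j|$ and $r'=|x'-a_j|$. With $\theta=\theta(x,a_j)$ and $\theta'=\theta(x',a_j)$, direct calculation gives
$$\delta_j=\frac{2rr'}{r+r'}\,(x-x')\cdot(\theta-\theta'),\qquad \operatorname{div}_k\langle\theta\rangle=\beta\bigl\langle(x-x')\cdot(\theta-\theta')\bigr\rangle.\tag{12}$$
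We will bound (11) from below by the divergence theorem, on an event that keeps $x$ away from most $a_j$.

Put $\xi=m^{-1/2}\sum_j g_j$ and $W^\circ(x)=W(x)-\xi\,m^{-1}\sum_j|x-a_j|$. The process $W^\circ$ is independent of $\xi$. Its increment variances are at most $|x-x'|^2$, and $\operatorname{Var}W^\circ(0)\le R^2$. By (SF) and Markov's inequality, there is a constant $C_0$ such that, with probability at least $1/2$,
$$2|W^\circ(x)|\le C_0+\lambda|x|^2/2\quad\text{for all }x.$$
Intersect this event with $\{K\le\xi\le K+1\}$, where $K$ is a large constant. For $t\ge1/2$, the number $b=2s\sqrt t\,\xi$ then lies in $[sK,2K+2]$, and
$$-2|x|^2-bR-C_0\le H_t(x)-2k\cdot x-b|x|\le-\lambda|x|^2/2+bR+C_0.\tag{13}$$

Fix $K$ so that $sK\ge2(4R+2)^2+2C_0+1$. By (13), the value of $H_t$ at distance $4R+2$ from the origin in the direction of $k$ exceeds all its values on $\{|x|\le2R+1\}$ by at least one. This ball therefore has Gibbs mass exponentially small in $\beta$, uniformly for bounded $k$.

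Next let $|k|=\Lambda$, where $\Lambda$ is a constant much larger than $K$. Comparison with the point $k/2$ in (13) shows that every $x$ with $H_t(x)\ge\max H_t-1$ satisfies
$$2k\cdot x\ge\Lambda^2/2+\lambda|x|^2/4-C(K).$$
If $|a_j|\le2R$, it follows that $k\cdot\theta(x,a_j)\ge c\Lambda$.

At least three quarters of the indices have $|a_j|\le2R$. For these, $2rr'/(r+r')\ge1$ when $x,x'$ lie outside the ball above. Hence (12) and the divergence theorem give
$$\liminf_{\beta\to\infty}\int_{|k|\le\Lambda}\beta\langle\delta_j\rangle\,dk\ge\liminf_{\beta\to\infty}\int_{|k|=\Lambda}\langle\theta\rangle\cdot\frac k\Lambda\ge c .$$
The vector $k$ is independent of $W$, and its density is bounded below on $\{|k|\le\Lambda\}$. Integrate (11) over $t\in[1/2,1]$ and apply Fatou's lemma. This gives $d-\psi(a)\ge c$, with $c$ independent of $a$ and its length. ∎

### A.4 The tails of a ground state

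Let $\mu_u$ be the empirical law of the rows of $u$. Define
$$\kappa_m(\nu)=\mathbb E\max_u\bigl[G(u)-d_{BL}(\mu_u,\nu)\bigr],\qquad \mathcal O=\{\nu:\limsup_m\kappa_m(\nu)=\kappa\}.$$
The set $\mathcal O$ is closed, because each $\kappa_m$ is 1-Lipschitz.

If $\nu\notin\mathcal O$, concentration of the penalized maximum shows that the empirical law of any near-maximizer avoids a fixed neighborhood of $\nu$ w.h.p. The laws with second moment at most $R^2$ form a compact set. A finite covering therefore shows that $\mathcal O$ is nonempty and that
$$d_{BL}(\mu_u,\mathcal O)\to0\quad\text{in probability for every near-maximizer }u.\tag{14}$$

We now isolate the first row. Let $\Psi(u)$ be either $0$ or $d_{BL}(\mu_u,\nu)$. Write $u=(x,v)$, $g_j=g_{1j}$ and $\xi=m^{-1/2}\sum_{j\ge2}g_j$. Put
$$H(x)=2h_1\cdot x+2s\xi|x|-|x|_J^2,\qquad Y(x,v)=\frac{2s}{\sqrt m}\sum_{j\ge2}g_j\bigl(|x-v_j|-|x|\bigr).$$
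Let $T(v)$ be the sum of the terms of $mG$ that do not involve row 1, minus $m\Psi(0,v)$. Changing one row changes $m\Psi$ by at most 2, so
$$\bigl|m(G-\Psi)(x,v)-H(x)-Y(x,v)-T(v)\bigr|\le2.\tag{15}$$
The function $T$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the variables that do not involve row 1. Let $v^*$ maximize $T$ on $\mathcal V=\{v:\|(0,v)\|\le R\}$.

**Lemma A.5.** *There is a random variable $\zeta\ge0$ with $\mathbb P\{\zeta>t\}\le Ce^{-ct^2}$, uniformly in $m$ and $\nu$, such that for all $x$,*
$$-|x|-\zeta\le Y(x,v^*)\le\max_{v\in\mathcal V}\bigl[Y(x,v)+T(v)\bigr]-T(v^*)\le|x|+\zeta .$$

*Proof.* Fix $y\in\mathbb R^d$. Let $\Upsilon$ be the maximum of $Y(x,v)+T(v)-T(v^*)$ over $|x-y|\le1$ and $v\in\mathcal V$. Given $\mathcal F$, it is a $2R$-Lipschitz function of $(g_j)$. The increment variances of $Y$ are at most
$$8m^{-1}\sum_j|v_j-v_j'|^2+32|x-x'|^2 .$$
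Regard $\max_{\mathcal V}T$ as a function $\Lambda(\mathbf h)$ of $\mathbf h=(h_2,\dots,h_m)$. It is $2R\sqrt m$-Lipschitz in the Euclidean norm. Let $\mathbf h'$ be an independent copy of $\mathbf h$, and let $\tan\tau=\sqrt{2/(\lambda m)}$. By (SF),
$$\mathbb E[\Upsilon\mid\mathcal F]\le C+\mathbb E\bigl[\Lambda(\mathbf h+\mathbf h'\tan\tau)-\Lambda(\mathbf h)\bigm|\mathcal F\bigr].$$

We bound this difference by the rotation argument of Maurey and Pisier (Pisier, 1986). With $\mathbf h_t=\mathbf h\cos t+\mathbf h'\sin t$, it equals
$$\bigl[\Lambda(\mathbf h_\tau/\cos\tau)-\Lambda(\mathbf h_\tau)\bigr]+\int_0^\tau\nabla\Lambda(\mathbf h_t)\cdot\dot{\mathbf h}_t\,dt .$$
The bracket is at most $C|\mathbf h_\tau|/\sqrt m$ in absolute value. Since $\dot{\mathbf h}_t$ is independent of $\mathbf h_t$, the integral has sub-Gaussian norm at most $C\tau\sqrt m\le C$. Conditional expectation does not increase this norm.

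With Gaussian concentration in $(g_j)$, we obtain $\mathbb P\{\Upsilon>t\}\le Ce^{-ct^2}$, uniformly in $y$. The same bound holds for $\sup_{|x-y|\le1}|Y(x,v^*)|$, because $Y(\cdot,v^*)$ is conditionally Gaussian with bounded variance and Lipschitz increments. Cover $\mathbb R^d$ by a lattice of unit balls and take a union bound. ∎

**Lemma A.6.** *Every $\nu\in\mathcal O$ has $\int|x|_J^2\,d\nu\le\kappa$, so $\mathcal O$ is compact. Uniformly in $\nu\in\mathcal O$,*
$$\nu\{|x|_J>t\}\le e^{-t^2/2+o(t^2)},\qquad \nu\{|x-y|\le C|y|^{3/4}\}\ge e^{-|y|_J^2/2-C|y|}\quad(|y|\ge C).\tag{16}$$

*Proof.* Work along a subsequence with $\kappa_m(\nu)\to\kappa$, and let $u$ maximize $G-d_{BL}(\mu_\cdot,\nu)$. The maximum is convex in $(h_i)$, and each maximizer supplies a subgradient. So $u$ is almost surely unique, and its rows are exchangeable. We have
$$\mathbb E[\max G-G(u)]+\mathbb E\,d_{BL}(\mu_u,\nu)\to0 .$$
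Thus $u_1$ converges in law to $\nu$. By (9), $\|u\|_J^2\to\kappa$ in probability, and the moment bound follows.

Compare $u$ with $(y,v^*)$, using (15) and Lemma A.5. Then pass to a joint subsequential limit $(U,h_1,\xi,\zeta)$ in law. In the limit, $U\sim\nu$, the variables $h_1\sim\mathcal N(0,A)$ and $\xi\sim\mathcal N(0,1)$ are independent, $\zeta$ keeps its tail bound, and
$$H(U)\ge H(y)-|U|-|y|-2\zeta-4\quad\text{for all }y.\tag{17}$$

For the upper bound, let $\varrho^2=h_1^\top A^{-1}h_1+\xi^2$, which is $\chi^2_{d+1}$. By Cauchy–Schwarz, $h_1\cdot U+s\xi|U|\le\varrho|U|_J$. Taking $y=(1-\delta)U$ in (17) gives
$$2\delta\varrho|U|_J\ge(2\delta-\delta^2)|U|_J^2-2|U|-2\zeta-4 .$$
For fixed $\delta$ and large $t$, the event $|U|_J>t$ therefore forces $\varrho\ge(1-\delta)t$ or $\zeta\ge\delta^2t^2/4$. Letting $\delta\to0$ proves the first bound.

For the lower bound, consider the event
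$$|h_1-Ay|\le1,\qquad \bigl|\xi-s|y|\bigr|\le1,\qquad \zeta\le|y|^{3/2}.$$
For large $|y|$, its probability is at least $e^{-|y|_J^2/2-C|y|}-Ce^{-c|y|^3}$. On this event, $H(x)$ is within $4|x|$ of
$$|y|_J^2-|x-y|_A^2-s^2(|x|-|y|)^2 .$$
Then (17) gives $\lambda|U-y|^2\le5|U|+5|y|+2\zeta+4$, and hence $|U-y|\le C|y|^{3/4}$. ∎

### A.5 Multiple valleys

Write $\operatorname{sd}(w)=\|w-\bar w\|$.

**Lemma A.7.** *There is $c_*>0$ such that, for every $\eta>0$, some pair $(a,a')$ has $\operatorname{sd}(a-a')\ge c_*$ and $\mathcal E(a,a')\ge2\kappa-\eta$.*

*Proof.* Suppose not. The rounding argument for pairs then shows that, for each $\varepsilon>0$, the maximum of $G(u)+G(u')$ subject to $\operatorname{sd}(u-u')\ge\varepsilon$ stays a fixed amount below $2\kappa$ w.h.p. Since (9) controls the means, we obtain:

**(U)** For every $\varepsilon>0$ there is $\eta>0$ such that, w.h.p., any two configurations with $G\ge\kappa-\eta$ are within distance $\varepsilon$.

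We will show that if two similar systems disagree on a fraction $\pi$ of their rows, they disagree on a new row with probability at least of order $\sqrt\pi$. Exchangeability then prevents $\pi$ from being small. The constants below do not depend on $m$ or on the parameter $t$.

*Step 1: two coupled systems.* Fix a small $t\in(0,1/2)$. Let $G,G'$ have the same couplings $g_{ij}$ and the fields
$$h_i=\sqrt{1-t^2}\,k_i+tk_i',\qquad h_i'=\sqrt{1-t^2}\,k_i-tk_i',$$
where the $k_i,k_i'$ are independent $\mathcal N(0,A)$. Let $u,u'$ be their maximizers. On $\{\|\cdot\|\le R\}$ we have $|G-G'|\le Ct$ w.h.p. By (U),
$$\lim_{t\to0}\limsup_m\mathbb P\{\|u-u'\|>\varepsilon\}=0\quad\text{for every }\varepsilon>0.\tag{18}$$

Take $\Psi=0$ in Section A.4. Let $v,v'$ be the configurations $v^*$ of the two systems, and let $\mathcal F$ be generated by all variables not involving row 1. By (15) and Lemma A.5, $(0,v)$ and $(0,v')$ are near-maximizers of $G$ and $G'$. By (U), there is $\varepsilon_m\to0$ such that they are w.h.p. within $\varepsilon_m$ of $u$ and $u'$. Hence, w.h.p., $u_1$ maximizes
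$$\Theta(x)=H(x)+\max_{w\in\mathcal V,\ \|(0,w-v)\|\le\varepsilon_m}\bigl[Y(x,w)+T(w)\bigr]-T(v),$$
and $u_1'$ maximizes the analogous function $\Theta'$. Lemma A.5 gives $|\Theta(x)-H(x)|\le|x|+\zeta$, and similarly for $\Theta'$.

Fix $y$ with $|y|\ge1000R$, large enough that the radius $C|y|^{3/4}$ in (16) is below $|y|/2000$. Let $e=y/|y|$, and let $B_\pm(r)$ be the closed ball with center $\pm y$ and radius $r|y|$. Define the $\mathcal F$-measurable sets
$$\mathcal J_\pm=\{j\ge2:v_j,v_j'\in B_\pm(\tfrac1{1000})\},\qquad \mathcal R_\pm=\{j\ge2:v_j\in B_\pm(\tfrac14),\ v_j'\in B_\mp(\tfrac14)\}.$$
By (14), (16) and (18), there is $q>0$ such that both $|\mathcal J_\pm|\ge qm$ with probability at least $0.9$, for small $t$ and large $m$.

Call $j$ *split* if one of $u_j,u_j'$ lies in $B_+(\frac15)$ and the other in $B_-(\frac15)$. Let $\pi_u$ be the fraction of split indices, and let $\pi_v=(|\mathcal R_+|+|\mathcal R_-|)/m$. Then $\pi_u\le\pi_v+o_P(1)$.

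*Step 2: a double well for the first row.* Condition on $\mathcal F$, assuming $|\mathcal J_\pm|\ge qm$. Put
$$\varphi^0_j=1-\frac{m\,1_{\mathcal J_+}(j)}{|\mathcal J_+|}-\frac{m\,1_{\mathcal J_-}(j)}{|\mathcal J_-|},\qquad \varphi^1_j=\frac{1_{\mathcal R_+}(j)-1_{\mathcal R_-}(j)}{\sqrt{\pi_v}},$$
with $\varphi^1=0$ if $\pi_v=0$. Let $K$ be a large constant and $\bar\alpha=sK/10$. For $|\alpha|\le\bar\alpha$ and $b\in\{0,1\}$, shift the remaining Gaussian variables by
$$k_1\mapsto k_1+\frac{\alpha e}{\sqrt{1-t^2}},\qquad k_1'\mapsto k_1'-be,\qquad g_j\mapsto g_j+\frac{K\varphi_j^0+b\varphi_j^1}{\sqrt m}.\tag{19}$$
These shifts have bounded Euclidean norm. Let $\Gamma_l(x)=m^{-1}\sum_j\varphi_j^l|x-v_j|$ for $l=0,1$. Because $w$ is confined to within $\varepsilon_m$ of $v$, the shifted version of $\Theta$ is
$$\Theta_{\alpha,b}(x)=\Theta(x)+2(\alpha-bt)\,e\cdot x+2s\bigl(K\Gamma_0(x)+b\Gamma_1(x)\bigr)+o(1).$$
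The error is uniform in $x$ and does not depend on $\alpha$. The same formula holds for $\Theta'$, with $v'$ in place of $v$ and $\alpha+bt$ in place of $\alpha-bt$.

In both systems, $\Gamma_0(x)$ is within $3|y|/1000+|x|/m$ of
$$\Gamma(x)=|x|-|x-y|-|x+y|.$$
Let $y_*$ be the nearer of $\pm y$ to $x$. The inequality $|x|+|y|\le(|x-y|^2+|x+y|^2)^{1/2}$ gives $\Gamma(x)\le\Gamma(y_*)-|x-y_*|/2$.

Let $\mathcal G_1$ be the event that the unshifted variables $|h_1|,|h_1'|,|\xi|,\zeta,\zeta'$ are at most $C_1$, where $C_1$ is chosen so that $\mathbb P(\mathcal G_1)\ge0.9$. On $\mathcal G_1$, for large $m$, both systems satisfy
$$\Theta_{\alpha,b}(x)-\Theta_{\alpha,b}(y_*)\le sK\Bigl(\frac{|y|}{50}-\frac45|x-y_*|\Bigr)+C(1+|x-y_*|),$$
$$\Theta_{\pm\bar\alpha,b}(\pm y)-\Theta_{\pm\bar\alpha,b}(\mp y)\ge sK\Bigl(\frac25-\frac1{50}\Bigr)|y|-C,$$
where $C$ does not depend on $K$. Fix $K$ large. Then all maximizers lie in $B_+(\frac15)\cup B_-(\frac15)$, and they lie in $B_\pm(\frac15)$ when $\alpha=\pm\bar\alpha$.

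*Step 3: the two systems change wells at different values of $\alpha$.* On $\mathcal G_1$, consider
$$\max_{B_+(1/5)}\Theta_{\alpha,b}-\max_{B_-(1/5)}\Theta_{\alpha,b}.$$
This difference is strictly increasing and $5|y|$-Lipschitz in $\alpha$. It has a unique zero $\alpha_b\in(-\bar\alpha,\bar\alpha)$. Define $\alpha_b'$ in the same way for the second system.

For $x_\pm\in B_\pm(\frac15)$ we have
$$e\cdot(x_+-x_-)\ge|y|,\qquad \Gamma_1(x_+)-\Gamma_1(x_-)\le-\sqrt{\pi_v}\,|y|.$$
In the second system, the corresponding difference of $\Gamma_1$ is at least $+\sqrt{\pi_v}\,|y|$. Put $\vartheta=s(\sqrt{\pi_v}+t)/5$. For large $m$, it follows that
$$\alpha_1-\alpha_0\ge\vartheta,\qquad \alpha_1'-\alpha_0'\le-\vartheta .$$
So $|\alpha_b-\alpha_b'|\ge\vartheta$ for at least one $b$. For $\alpha$ strictly between these two zeros, the maximizers of the shifted systems lie in opposite wells.

The logarithm of the Gaussian density ratio for (19) is a bounded constant plus a combination, with bounded coefficients, of three centered Gaussian variables of bounded variance. Let $\mathcal G_2$ be the event that these three are at most a large constant in absolute value, with $\mathbb P(\mathcal G_2\mid\mathcal F)\ge0.9$. On $\mathcal G_2$ the ratio is bounded below for all $(\alpha,b)$. Changing variables, integrating over $\alpha$ and summing over $b$, we obtain
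$$\mathbb P\{\Theta,\Theta'\text{ are maximized in opposite wells}\mid\mathcal F\}\ge c\,(\sqrt{\pi_v}+t)\,\mathbb P(\mathcal G_1\cap\mathcal G_2\mid\mathcal F)\tag{20}$$
on the event $\{|\mathcal J_\pm|\ge qm\}$.

*Step 4: conclusion.* The pairs $(u_j,u_j')$ are exchangeable. By Step 1 and (20), for each small $t$ and as $m\to\infty$,
$$\mathbb E\sqrt{\pi_u}\ge\mathbb E\frac{\pi_u}{\sqrt{\pi_u}+t}=\mathbb E\frac{1\{1\text{ is split}\}}{\sqrt{\pi_u}+t}\ge\mathbb E\frac{1\{1\text{ is split}\}}{\sqrt{\pi_v}+t}-o(1)\ge\frac c2-o(1).$$
The constant $c$ does not depend on $t$. Since $\pi_u\le\min\{1,\|u-u'\|^2/|y|^2\}$, this contradicts (18). ∎

### A.6 Back to the embedding

Dividing $Z$ and $E$ by $\sigma$ leaves $A$ and $p$ unchanged, so assume $\sigma=1$. Let $\mathcal I=\{i:Z_i=z\}$ and $m=|\mathcal I|$. The rows in $\mathcal I$ enter $\mathcal H$ only through $-(m/n)\hat G$, where
$$\hat G(u)=\frac1m\Bigl[2\sum_{i\in\mathcal I}h_i\cdot u_i+\frac2{\sqrt n}\sum_{i<j\in\mathcal I}E_{ij}|u_i-u_j|-\sum_{i\in\mathcal I}|u_i|_J^2\Bigr].$$
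Here $h_i$ is again the vector defined in Theorem 3.1.

**Lemma A.8.** *Fix $L$ and condition on $Z$. For any nonrandom closed nonempty set $\mathcal U\subset\mathcal B_L$ and any nonrandom 1-Lipschitz function $\Psi$,*
$$\max_{\mathcal U}(\hat G-\Psi)-\mathbb E\max_{\mathcal U}(G-\Psi)\to0\quad\text{in probability}.$$
*The same holds for $\hat G(u)+\hat G(u')$ on a set of pairs.*

*Proof.* The function $m\hat G$ is affine in at most $n^2$ independent noise variables, with coefficients at most $4L/\sqrt n$. By the Efron–Stein inequality, $\max_{\mathcal U}(\hat G-\Psi)$ has variance $O(1/n)$. It remains to compare means.

Replace $\mathcal U$ by a $\delta$-net of size at most $(CL/\delta)^{dm}$. By (3), the cost tends to zero with $\delta$. Next replace the maximum by
$$(\beta m)^{-1}\log\sum\exp\{\beta m(\hat G-\Psi)\},$$
at a cost of at most $d\log(CL/\delta)/\beta$. The third derivative of this expression in any one noise variable is $O(\beta^2L^3n^{-5/2})$. Replacing the noise variables one at a time by standard normals therefore changes its mean by $O(\beta^2L^3n^{-1/2})$. Let $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$.

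With Gaussian noise, the fields $(h_i)_{i\in\mathcal I}$ are i.i.d. $\mathcal N(0,A_n)$, where $A_n=n^{-1}\sum_j\theta(z,Z_j)\theta(z,Z_j)^\top\to A$. They are independent of the couplings within $\mathcal I$, whose strength is $\sqrt{m/n}\to s$. Replacing these two parameters by their limits costs $o(1)$ on $\mathcal B_L$, by (3). The argument for pairs is identical. ∎

*Proof of Theorem 3.2.* Let $\tilde u_{\mathcal I}$ be the restriction of $\tilde u$ to $\mathcal I$. Proposition A.2(c) and Lemmas A.3 and A.8 give
$$\hat G(\tilde u_{\mathcal I})\ge\max_{\mathcal B_L}\hat G-o_*(1)\ge\kappa-o_*(1),\qquad \max_{\mathcal B_{2L}}\hat G\le\kappa+o_P(1).\tag{21}$$
For $r\in[0,2]$ we have $\hat G(ru)=r\hat G(u)+r(1-r)\|u\|_J^2$. Use this in (21) with $r=1\pm\delta$, and let $\delta\to0$. It gives $\|\tilde u_{\mathcal I}\|_J^2=\kappa+o_*(1)$. By Proposition A.2(a), $\int|x|_J^2\,d\mu_n\to\kappa$.

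If $\nu\notin\mathcal O$, write $\limsup\kappa_m(\nu)=\kappa-2\varepsilon$. Apply Lemma A.8 with $\Psi=d_{BL}(\mu_\cdot,\nu)$. Together with (21), it shows that $d_{BL}(\mu_n,\nu)>\varepsilon$ w.h.p. The covering argument used for (14) completes (a).

By exchangeability, the conditional law of $\hat u_i$ given $Z_i=z$ is $\mathbb E[\frac m{np}\mu_n]$. By (a), these laws are tight and their limits are mixtures of members of $\mathcal O$. The bounds of Lemma A.6 are uniform, so they pass to mixtures.

The upper tail bound in (2) follows from (16) and $e\cdot x\le|x|_J(e^\top J^{-1}e)^{1/2}$. For the lower bound, take $y=(1+\delta)tJ^{-1}e/(e^\top J^{-1}e)$ in (16) and let $\delta\to0$. This proves (b).

By Lemma A.4, $\kappa<d$, so no Gaussian law satisfies (2). The Gaussian laws, including degenerate ones, form a weakly closed set. This set is at positive distance from the compact set $\mathcal O$, which proves (c). ∎

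*Proof of Theorem 3.3(b).* Fix $\eta>0$. Take the pair from Lemma A.7 and replicate it to length $m$. By the pair versions of Lemmas A.3(a) and A.8, there is w.h.p. a simultaneous rearrangement $(b,b')$ with
$$\operatorname{sd}(b-b')\ge c_*/2,\qquad \hat G(b)+\hat G(b')\ge2\kappa-2\eta .$$
Take $L$ large, and in particular larger than every row of this pair. By (21), each of $\hat G(b)$ and $\hat G(b')$ is at least $\kappa-3\eta$ w.h.p.

Substitute $b$ and $b'$ in turn for $\tilde u_{\mathcal I}$. Each substitution raises $\mathcal H$ by at most $4\eta$ w.h.p. Then apply Proposition A.2(b), with $\{z\}$ as a cell. By part (c) of that proposition, for $L$ and then $n$ large, the resulting configurations $v,v'$ satisfy
$$\mathcal S(v),\ \mathcal S(v')\le\min\mathcal S+6\eta$$
with probability at least $1-\eta$.

The configurations $v,v'$ agree outside $\mathcal I$. On $\mathcal I$ they differ by $w-\bar w$, where $w=b-b'$. Keep only the pairs with exactly one index in $\mathcal I$, and use (6):
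$$\|f(v)-f(v')\|^2\ge\frac1n\sum_{i\in\mathcal I}|w_i-\bar w|^2_{A_n}-o_P(1)\ge\frac{p\lambda c_*^2}4-o_P(1).$$
This lower bound does not depend on $\eta$. Letting $\eta\to0$ slowly with $n$ gives the two embeddings. ∎
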